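# A SHORT CONVERGENCE PROOF FOR SMEERS' VERSION OF THE GENERALIZED REDUCED GRADIENT METHOD (GRGS)

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Smeers proved that every cluster point of the GRGS method, with updated bases, a selection rule weighted by distances to the bounds, and exact searches, is a Kuhn-Tucker point. The program is assumed continuously differentiable and nondegenerate, with bounded variables. We give a short direct proof under the same hypotheses. It passes to the limit in two inequalities and needs no estimate of the progress made in an iteration. We also give a short proof that Smeers' construction produces updated bases.*

## 1. INTRODUCTION

The generalized reduced gradient method is due to Abadie and Carpentier [1]. For a version in which one nonbasic variable moves at a time, Smeers [7, Theorem 1] proved that all cluster points are Kuhn-Tucker points. Other versions were later studied by Smeers [8], Mokhtar-Kharroubi [6], El Ghali [3] (nondifferentiable programs), and El Maghri and Elboulqe [4] (several objectives). The proof in [7] is the simplest earlier proof of this theorem known to us, although we have not examined the later papers in full. It shows that, near a point which is not a Kuhn-Tucker point, the iterations gain at least a fixed amount.

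This note shows that no such estimate is needed. We measure the step as a fraction $t$ of the distance from the moving variable to its bound. Every $t\in[0,1]$ then respects the nonbasic bounds, so we can pass to the limit with $t$ fixed. Moreover, the derivative of the objective with respect to $t$ is exactly the quantity that the selection rule maximizes.

Both devices are classical in other settings. The parametrization is that of Frank and Wolfe [5]. Passing to the limit with a fixed trial step is the usual treatment of exact line searches and coordinate descent ([2], [9], [10]). From [7] we keep the use of the implicit function theorem and of a subsequence with constant basis and direction, but we assume none of its results.

## 2. THE PROGRAM AND ITS REDUCED GRADIENT

The program is

$$\max f(X)\quad\text{subject to}\quad g(X)=0,\quad A\le X\le B, \tag{1}$$

where $f:R^N\to R$ and $g:R^N\to R^m$ are continuously differentiable and the bounds are finite. A variable with equal bounds is a constant, so we take $A<B$. Put $n=N-m$.

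A set $L$ of $n$ indices splits $X$ into a *nonbasic* part $x=(X_j)_{j\in L}$ and a *basic* part $y$. Write $A=(\alpha,\alpha')$ and $B=(\beta,\beta')$ accordingly. As in [7], a basis is named by its nonbasic indices: $L$ is a *basis* at the feasible point $X$ if $\alpha'<y<\beta'$ and $\partial g/\partial y$ is nonsingular at $X$. The *reduced gradient* is

$$v(X)=\frac{\partial f}{\partial x}-\frac{\partial f}{\partial y}\left(\frac{\partial g}{\partial y}\right)^{-1}\frac{\partial g}{\partial x}. \tag{2}$$

For fixed $L$, it is continuous wherever $\partial g/\partial y$ is nonsingular.

The Kuhn-Tucker conditions require $v_j\le0$ if $x_j=\alpha_j$, $v_j\ge0$ if $x_j=\beta_j$, and $v_j=0$ otherwise. Equivalently,

$$v_j(X)\,(c-x_j)\le 0\qquad\text{for all } j\in L,\ c\in\{\alpha_j,\beta_j\}. \tag{3}$$

This property does not depend on the basis. Indeed, it says that for some multiplier $u$ all $N$ components of $\partial f/\partial X-u\,\partial g/\partial X$ obey the sign conditions above: the basic components must then vanish, and the others equal (2).

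We use the implicit function theorem in the following form. If $L$ is a basis at $X^*=(x^*,y^*)$, there are an open set $U\subset R^n$ containing $x^*$ and a continuously differentiable map $Y:U\to R^m$ such that

$$Y(x^*)=y^*,\qquad g(x,Y(x))=0,\qquad \alpha'<Y(x)<\beta'\qquad(x\in U). \tag{4}$$

By the chain rule, the gradient of $\varphi(x)=f(x,Y(x))$ at $x^*$ is $v(X^*)$.

## 3. NONDEGENERACY AND THE MODIFIED GRGS METHOD

The hypotheses and the algorithm are those of [7, section 3].

**Assumption** (nondegeneracy). *Every feasible point has a basis.*

Each feasible $X$ is assigned a nonempty set $S_X$ of bases at $X$, called *updated* bases, and the mapping $X\to S_X$ is required to be closed. Since there are finitely many index sets, this means that

$$\{X\text{ feasible}\mid L\in S_X\}\ \text{ is closed for each } L. \tag{5}$$

Any such mapping may be used. Section 5 shows that one exists under the Assumption.

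The method starts from a feasible point. Iteration $k$ is as follows, with all ties broken arbitrarily.

(i) Choose $L\in S_{X^k}$ and write $X^k=(x^k,y^k)$.

(ii) Stop if (3) holds at $X^k$.

(iii) Choose an index $s\in L$ and a bound $b\in\{\alpha_s,\beta_s\}$ such that

$$v_j(X^k)\,(c-x_j^k)\le v_s(X^k)\,(b-x_s^k)\qquad\text{for all } j\in L,\ c\in\{\alpha_j,\beta_j\}. \tag{6}$$

(iv) Let $h=e_s\operatorname{sign}v_s(X^k)$, where $e_s$ is the unit vector of index $s$. Take for $X^{k+1}$ a maximizer of $f$ among the feasible points with nonbasic part $x^k+\theta h$, $\theta\ge0$.

Steps (iii) and (iv) are (13′), (14) and (15) of [7]. When they are reached, the right side of (6) is positive, so $h$ points toward the bound $b$. The points that compete in (iv) are therefore exactly the feasible points with nonbasic part

$$x^k+t\,(b-x_s^k)\,e_s,\qquad 0\le t\le1. \tag{7}$$

They form a compact set containing $X^k$. Hence $X^{k+1}$ exists and $f(X^{k+1})\ge f(X^k)$.

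## 4. CONVERGENCE PROOF

If the method stops, it does so at a Kuhn-Tucker point. Otherwise it generates an infinite sequence $\{X^k\}$.

**Theorem 1** (Smeers). *Under the hypotheses of sections 2 and 3, each cluster point $X^*$ of $\{X^k\}$ is a Kuhn-Tucker point.*

*Proof.* The point $X^*$ is feasible, and by monotonicity $f(X^k)\le f(X^*)$ for all $k$. There are finitely many triples $(L,s,b)$, so the same triple is chosen along some subsequence $\{X^k\}_{k\in K}$ converging to $X^*$. By (5), $L$ is a basis at $X^*$. Take $U$, $Y$ and $\varphi$ as in section 2.

Fix any $t\in[0,1]$ small enough that $x^*+t(b-x_s^*)e_s\in U$, and let $z^k$ be the vector (7). It lies between $\alpha$ and $\beta$, and it belongs to $U$ for large $k\in K$. By (4), the point $(z^k,Y(z^k))$ then competes in step (iv), so

$$\varphi(z^k)\le f(X^{k+1})\le f(X^*)=\varphi(x^*). \tag{8}$$

Letting $k\to\infty$ in $K$ gives

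$$\varphi\big(x^*+t(b-x_s^*)e_s\big)\le\varphi(x^*).$$

This holds for all small $t\ge0$. The derivative of the left side at $t=0$, which is $v_s(X^*)(b-x_s^*)$, is therefore nonpositive. Letting $k\to\infty$ in $K$ in (6) now gives

$$v_j(X^*)\,(c-x_j^*)\le v_s(X^*)\,(b-x_s^*)\le0\qquad\text{for all } j\in L,\ c\in\{\alpha_j,\beta_j\},$$

which is (3). ∎

## 5. UPDATED BASES

The proof above does not use this section. For completeness, we show that the construction in [7, section 5] satisfies (5), by describing it with weak inequalities between continuous functions.

At a feasible point $X$, put

$$\xi_j=\min(X_j-A_j,\;B_j-X_j),\qquad J=\{j\mid \xi_j=0\}.$$

For a set $L$ of at most $n$ indices, let $D_L$ be the largest absolute value of an $m\times m$ minor of $\partial g/\partial X$ that uses no column in $L$. Both $\xi_j$ and $D_L$ are continuous in $X$, and $D_L$ cannot increase when $L$ grows. The Assumption gives $|J|\le n$ and $D_J>0$.

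The construction starts with $L=J$. While $|L|<n$, it adds to $L$ an index $l\notin L$ that minimizes $\xi_l/D_{L\cup\{l\}}$, that is, maximizes $D_{L\cup\{l\}}/\xi_l$. Let $S_X$ be the set of its possible outputs.

**Theorem 2** (Smeers). *Under the Assumption, the elements of $S_X$ are bases at $X$, and (5) holds.*

*Proof.* If $D_L>0$ and $|L|<n$, some index lies neither in $L$ nor among the $m$ columns of a minor attaining $D_L$. Adding that index would leave $D_L$ unchanged, so the largest ratio $D_{L\cup\{l\}}/\xi_l$ is positive. Thus $D_L$ stays positive throughout. The output also contains $J$, so it is a basis.

We claim that a set $L$ of $n$ indices belongs to $S_X$ if and only if it has an ordering $l_1,\dots,l_n$ such that, with $L_0=\emptyset$ and $L_i=\{l_1,\dots,l_i\}$,

$$\xi_{l_i}\,D_{L_{i-1}\cup\{l\}}\le\xi_l\,D_{L_i}\qquad\text{for all } l\notin L_{i-1} \tag{9}$$

holds for $i=1,\dots,n$.

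As long as $L_{i-1}$ is a proper subset of $J$, condition (9) is equivalent to $l_i\in J$. Indeed, if $l_i\in J$, its left side vanishes. Conversely, taking $l\in J\setminus L_{i-1}$ makes the right side vanish, while $D_{L_{i-1}\cup\{l\}}\ge D_J>0$, so $\xi_{l_i}=0$. The first $|J|$ conditions thus say that the ordering begins with the elements of $J$. In the remaining conditions $\xi_l$ and $\xi_{l_i}$ are positive, and dividing by their product gives the rule of the construction. This proves the claim.

For a fixed ordering, the inequalities (9) define a closed set of feasible points. The set in (5) is the union of these finitely many closed sets. ∎

## 6. CONCLUDING REMARKS

The proof of Theorem 1 in [7] begins with a lemma on the convergence of multipliers and directions. It then uses three nested subsequences, two nested neighborhoods, a uniform lower bound on the slope, a uniform step length and a Taylor expansion to reach the contradiction $f(X^k)\to\infty$. Section 4 uses one subsequence and one neighborhood. Of the lemma, only the continuity of formula (2) and a choice among finitely many triples remain, and the comparison (8) replaces all the estimates. The function $\varphi$ is differentiated at a single point. Even the uniqueness part of the implicit function theorem is unnecessary, since we never need the iterates to lie on the graph of $Y$.

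The same proof covers two variants.

*Inexact searches.* It suffices that $X^{k+1}$ be feasible, that $f(X^{k+1})\ge f(X^k)$, and that $f(X^{k+1})$ fall short of the maximum in (iv) by at most $\varepsilon_k$, where $\varepsilon_k\to0$. One simply subtracts $\varepsilon_k$ from the left side of (8).

*Occasional updating.* Smeers [7, section 6] suggests, without a detailed proof, updating the basis only every $M$ iterations. In section 4 the iterations outside $K$ matter only in that they preserve feasibility and do not decrease $f$. So if updated bases are used at iterations $M,2M,\dots$ and arbitrary bases elsewhere, every cluster point of $X^M,X^{2M},\dots$ is a Kuhn-Tucker point. If also $X^{k+1}-X^k\to0$, these are all the cluster points of $\{X^k\}$. Without that condition, we make no claim about the other cluster points of this variant.

## REFERENCES

[1] Abadie J. and Carpentier J., Generalization of the Wolfe Reduced Gradient Method to the Case of Nonlinear Constraints, in *Optimization* (R. Fletcher, ed.), Academic Press, London, 1969.

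[2] Bertsekas D. P., *Nonlinear Programming*, 2nd edition, Athena Scientific, Belmont, 1999, section 2.7.

[3] El Ghali A., Méthode du sous-gradient réduit généralisé comme extension du GRG d'Abadie au cas non différentiable, *RAIRO Recherche opérationnelle*, Vol. 26, pp. 237-267, 1992.

[4] El Maghri M. and Elboulqe Y., Generalized Reduced Jacobian Method, arXiv:2510.14785, 2025.

[5] Frank M. and Wolfe P., An Algorithm for Quadratic Programming, *Naval Research Logistics Quarterly*, Vol. 3, pp. 95-110, 1956.

[6] Mokhtar-Kharroubi H., Sur la convergence théorique de la méthode du gradient réduit généralisé, *Numerische Mathematik*, Vol. 34, pp. 73-85, 1980.

[7] Smeers Y., A Convergence Proof of a Special Version of the Generalized Reduced Gradient Method (GRGS), *R.A.I.R.O. Recherche opérationnelle*, Vol. 8, No. V-3, pp. 105-114, 1974.

[8] Smeers Y., Generalized Reduced Gradient Method as an Extension of Feasible Direction Methods, *Journal of Optimization Theory and Applications*, Vol. 22, pp. 209-226, 1977.

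[9] Tseng P., Convergence of a Block Coordinate Descent Method for Nondifferentiable Minimization, *Journal of Optimization Theory and Applications*, Vol. 109, pp. 475-494, 2001.

[10] Zangwill W. I., *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.
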